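# How sharp can an anytime-valid envelope for Gaussian variational inference be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnerjee and Ramdas recently gave the first anytime-valid envelope for the error of stochastic Gaussian variational inference. In dimension $d$, with condition number $\kappa$ and confidence $1-e^{-\ell}$, its width after $t$ iterations can be of order $\kappa^3d\ell/t$. We determine how far this can be reduced. Up to polylogarithmic factors, every envelope based on $t$ local queries has width at least $\kappa^2(\sqrt{d\ell}+\ell)/t$ on some target, even if the algorithm is given an essentially optimal isotropic Gaussian in advance. We construct an envelope that attains this width at every such Gaussian, so the bound is tight in all four parameters. For Bures–Wasserstein SGD itself, we give an explicit envelope of leading order $\kappa^2(d+\ell+\log\log t)/t$. Both constructions bet on a determinant of the sampled Hessian.

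## 1 Introduction

We study observable, anytime-valid bounds on the error of Gaussian variational inference (VI). Fix $\kappa=1/\mu\ge2$, and let $\mathcal C_\kappa$ be the class of $F\in C^2(\mathbb R^d)$ with $\mu I\preceq\nabla^2F\preceq I$. Let $q^\star=N(m^\star,\Sigma^\star)$ minimize $\mathrm{KL}(\cdot\|\pi)$ over Gaussians, where $\pi\propto e^{-F}$. It is characterized by
$$\mathbb E_{q^\star}\nabla F=0,\qquad \mathbb E_{q^\star}\nabla^2F=(\Sigma^\star)^{-1},\tag{1}$$
so $I\preceq\Sigma^\star\preceq\kappa I$ (Lambert et al., 2022). After $t$ queries to $F$, an algorithm reports a Gaussian $q_t$ and a number $R_t$. We call $(R_t)$ an *envelope* at level $\alpha\le1/20$ if
$$\mathbb P\big(W_2^2(q_t,q^\star)\le R_t\text{ for all }t\big)\ge1-\alpha\qquad\text{for every }F\in\mathcal C_\kappa.\tag{2}$$
Throughout,
$$\ell=\log(1/\alpha),\qquad \ell_t=\ell+\log\log(e+t),\qquad L=\log(e\kappa dt).$$

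Bonnerjee and Ramdas (2026, Theorem 4.2) obtain an envelope for Bures–Wasserstein SGD (BW-SGD) from their general recipe. Their variance proxy for the noise is at least of order $d$. With steps of order $\kappa/t$ and $\|\Sigma^\star\|_{\rm op}\asymp\kappa$, balancing the terms of their recursion gives a width of order at least $\kappa^3d\ell_t/t$. This raises two questions.

* (i) Confidence: *must the dimension multiply the confidence term?*
* (ii) Verification: *how small can an envelope be when the iterate is already correct?* A data-adaptive envelope should recognize an excellent iterate, and error rates do not say how quickly it can.

Table 1 summarizes our answers. The last two rows match up to powers of $L$. Hence verifying that an optimal isotropic Gaussian satisfies $\mu W_2^2\le\varepsilon$, for small $\varepsilon$ and $d\ge CL^3$, takes
$$\widetilde\Theta\Big(\frac{\kappa\,(\sqrt{d\ell}+\ell)}{\varepsilon}\Big)$$
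queries. At constant confidence, this is about $\sqrt d$ times fewer than the best published bound for computing such a Gaussian.

| Result | Setting | Leading order |
|---|---|---|
| Kim et al. (2026) | expected error of proximal BW-SGD | $\kappa^2d/t$ |
| Bonnerjee and Ramdas (2026) | envelope for BW-SGD | $\kappa^3d\,\ell_t/t$ |
| Theorem 4.3 | envelope for BW-SGD | $\kappa^2(d+\ell_t)/t$ |
| Theorem 4.1 | envelope at an optimal isotropic Gaussian | $L^2\kappa^2(\sqrt{d\ell}+\ell)/t$ |
| Theorem 3.1 | lower bound for every algorithm and envelope | $L^{-C}\kappa^2(\sqrt{d\ell}+\ell)/t$ |

*Table 1: Bounds on $W_2^2$ after $t$ queries. The theorems give the ranges of validity.*

### 1.1 Prior work

**Anytime-valid inference.** We use the stitching method of Howard et al. (2021). We also feed the previous envelope into the next one, as in Aolaritei et al. (2026) and Bonnerjee and Ramdas (2026).

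**Gaussian VI.** Lambert et al. (2022) introduced BW-SGD. Diao et al. (2023) and Kim et al. (2026) proved sharper in-expectation rates for a proximal variant. The closest lower bound is due to Park, Jang and Chen (2026), whose construction also exploits the Gaussian tail. At a fixed accuracy, they rule out query complexity $\mathrm{poly}(d)\kappa^p$ for $p<1$. Their result concerns finding $q^\star$, whereas ours concerns verifying it at a given confidence.

**Testing and concentration.** The rate $\sqrt{d\ell}+\ell$ is familiar from Gaussian signal detection (Baraud, 2002), and our test statistic is that of Chen and Qin (2010). Hiding random bits in localized bumps goes back to Bakhvalov's lower bounds for integration. Here the bumps must preserve convexity, and the observations are Hessians with about $d^2$ entries and no continuity modulus.

Bellec and Zhang (2021) bound the variance of the divergence of a Lipschitz map, and we use their inequality. Changes of variables are a classical route to exponential bounds for Gaussian divergences; see Chen et al. (2026) for a recent example. Theorem 2.1 combines this device with the inequality of Bobkov and Götze (1999). It resembles Vitale's (1996) bound on the Wills functional.

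### 1.2 Organization of the paper

Section 2 develops the probabilistic tools, §3 states the lower bound, and §4 gives the two envelopes. The proofs are in the appendix.

**Notations.** $W\sim\gamma=N(0,I)$. For matrices and operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The letters $c,C$ denote positive universal constants.

## 2 Probabilistic tools: betting with determinants

The gradient $\nabla F(W)$ concentrates because it is Lipschitz in $W$. The Hessian need not be Lipschitz, but it is a Jacobian, and this is enough.

**Theorem 2.1.** *Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz, and let $u:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $\sup\|\nabla u\|_{\rm op}<1$. Then*
$$\log\mathbb E\big[e^{f(W)}\det(I+\nabla u(W))\big]\le\mathbb E\sup_x\Big\{f(x)+\langle u(x),W\rangle-\tfrac12\|x-W\|^2\Big\}.$$

**Corollary 2.2.** *Let $V\in C^2$ satisfy $0\preceq\nabla^2V\preceq\kappa I$, and put $J=\nabla^2V(W)$. Let $a\in\mathbb R^d$ and $B\in\mathbb R^{d\times d}$.*

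*(i) If $0\le\lambda\le1/\kappa$ and $\lambda\kappa\|B\|_{\rm op}<1$, then*
$$\log\mathbb E\big[e^{-\lambda\langle a,\nabla V(W)\rangle}\det(I-\lambda B^\top J)\big]\le\lambda\,\mathbb E\big[V(W-a-BW)-V(W)\big].$$

*(ii) $\log\mathbb E\exp\operatorname{tr}\big(B(J-\mathbb EJ)\big)\le4\kappa^2\|B\|^2$.*

Part (i) is a matrix version of a product bet. It has no variance term, because the change in the objective absorbs the noise.

Part (ii) is dimension-free, but its proxy $\kappa^2$ is too large to match our lower bound. The next result shows that few directions have variance much above $\kappa$.

**Proposition 2.3.** *In the setting of Corollary 2.2, suppose $\mathbb EJ\preceq2I$. Then the covariance operator $\Gamma_J$ of $J$ satisfies $\|\Gamma_J\|\le C\kappa\sqrt d\,\log(e\kappa d)$.*

## 3 A lower bound for every envelope

A *local query* at $x$ returns the germ of $F$ at $x$, and in particular its value, gradient and Hessian. Algorithms may be adaptive and randomized.

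**Theorem 3.1.** *Let $t\ge\kappa$ and $d\ge CL^3$, and put $q=N(0,\frac78\kappa I)$. Suppose an algorithm makes $t$ local queries and returns $(\widehat q,R)$ such that $\mathbb P(W_2^2(\widehat q,q^\star)\le R)\ge1-\alpha$ for every $F\in\mathcal C_\kappa$. Then there is $F\in\mathcal C_\kappa$ with $W_2^2(q,q^\star)\le(\kappa dt)^{-40}$ on which, with probability at least $1/2$,*
$$R\ \ge\ L^{-C}\min\Big\{\kappa d,\ \frac{\kappa^2(\sqrt{d\ell}+\ell)}{t}\Big\}.$$

Validity is assumed only at time $t$, so the theorem covers every envelope satisfying (2). The algorithm knows $q$, and may simply return $\widehat q=q$.

The proof splits $\mathbb R^d$ into blocks of polylogarithmic dimension. Each block carries a long table of bits, and each bit switches on a steep ridge in the Gaussian tail. A radial wall just outside the bulk lets the ridges be cut off without losing convexity, so a query anywhere reads few bits. About one bit in $\kappa$ is on, and the exact fraction determines the variance of $q^\star$ in that block. A small envelope must therefore certify that many rare coins all have their nominal bias.

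## 4 Anytime-valid envelopes that attain the bound

### 4.1 Case I: verifying a fixed Gaussian

Fix $q=N(m,\sigma^2I)$ with $1\le\sigma^2\le\kappa$. Put $V(x)=F(m+\sigma x)$ and $\nu=\sigma^2/\kappa$. Draw independent $W_i\sim\gamma$, and set
$$J_i=\nabla^2V(W_i),\qquad Y_i=\big(\nu^{-1/2}\nabla V(W_i),\,J_i-I\big),\qquad U_t=\sum_{i\ne j\le t}\langle Y_i,Y_j\rangle.$$
For a large universal constant $C_0$, let
$$e_t=\frac{\kappa L^2(\sqrt{d\ell}+\ell)}t,\qquad \widehat z_t=C_0\Big(\frac{(U_t)_+}{t^2}+e_t\Big).$$
Define $R_t=\kappa\widehat z_t$ if
$$\widehat z_t<1,\qquad \frac1t\sum_{i\le t}J_i\preceq\frac32I,\qquad \sum_{i\le t}\|Y_i\|^2\le100\kappa dt,\tag{3}$$
and $R_t=\infty$ otherwise.

**Theorem 4.1.** *The sequence $(R_t)$ satisfies (2) with $q_t\equiv q$. Moreover, if $\kappa W_2^2(q,q^\star)+e_t\le c$, then with probability at least $0.9$,*
$$R_t\le C\kappa^2\Big(W_2^2(q,q^\star)+\frac{L^2(\sqrt{d\ell}+\ell)}t\Big).$$

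On the targets of Theorem 3.1 the first term is negligible, so the two theorems match up to powers of $L$. For a general covariance $I\preceq\Sigma\preceq\kappa I$, a linear change of variables reduces to the isotropic case, with $\kappa$ multiplied by the condition number of $\Sigma$.

### 4.2 Case II: Bures–Wasserstein SGD

#### 4.2.1 Set-up and optimization module

Start from a deterministic $q_0$ with $\frac12I\preceq\Sigma_0\preceq\kappa I$, and take predictable steps $\eta_t\in(0,1/6]$. Given $q_{t-1}=N(m_{t-1},\Sigma_{t-1})$, draw $X_t\sim q_{t-1}$. With $g_t=\nabla F(X_t)$ and $H_t=\nabla^2F(X_t)-\Sigma_{t-1}^{-1}$, BW-SGD sets
$$m_t=m_{t-1}-\eta_tg_t,\qquad \Sigma_t=\mathrm{clip}_\kappa\big((I-\eta_tH_t)\Sigma_{t-1}(I-\eta_tH_t)\big),$$
where $\mathrm{clip}_\kappa$ caps the eigenvalues at $\kappa$. Write
$$Z_t=W_2^2(q_t,q^\star),\qquad b_t=\eta_t^2\big(\|g_t\|^2+\|H_t\Sigma_{t-1}^{1/2}\|^2\big).$$

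**Proposition 4.2.** *There are adapted variables $N_t$ such that*
$$Z_t\le(1-\mu\eta_t/2)Z_{t-1}+b_t+2\eta_tN_t,$$
*and $\mathbb E_{t-1}e^{\lambda N_t}\le1$ whenever $0\le\lambda\le\mu\big/\big(10+10\sqrt{Z_{t-1}\wedge4\kappa}\big)$.*

#### 4.2.2 Boundaries and their rates

Fix a number $R_0\ge Z_0\vee\kappa$. Define recursively
$$A_t=\prod_{s\le t}(1-\mu\eta_s/2),\qquad M_t=\frac{20\kappa\eta_t}{A_t}\big(1+\sqrt{R_{t-1}\wedge4\kappa}\big).$$
Let $j_t$ be the least integer $j\ge0$ with $\max_{s\le t}M_s\le2^jM_1$, and put
$$R_t=A_t\Big(R_0+\sum_{s\le t}\frac{b_s}{A_s}+2^{j_t}M_1\log\frac{(j_t+1)(j_t+2)}\alpha\Big).$$

**Theorem 4.3.** *The sequence $(R_t)$ satisfies (2). For $\eta_t=6\kappa/(t+36\kappa)$ and all $t\ge1$,*
$$\mathbb ER_t\le C\Big(\frac{\kappa^2(d+\ell_t)}t+\frac{\kappa^4(d+\ell_t^2)}{t^2}+\frac{\kappa^3R_0}{t^3}\Big).$$

The leading term improves on the envelope of Bonnerjee and Ramdas by a factor of order $\kappa\min\{d,\ell_t\}$. The admissible step size also grows from $\mu^2/60$ to $1/6$. By Theorem 3.1, no algorithm can reduce the confidence term $\kappa^2\ell/t$ by more than a polylogarithmic factor in the range of that theorem.

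## 5 Conclusion

At a correct isotropic iterate, the optimal envelope for Gaussian VI has width $\kappa^2(\sqrt{d\ell}+\ell)/t$, up to polylogarithmic factors. Along BW-SGD, confidence and time-uniformity cost only an additive term.

We have not optimized the constants or the powers of $L$. The lower bound requires $d\ge CL^3$, so it does not cover $t\to\infty$ in fixed dimension. The exact power of $\kappa$ needed to verify a strongly anisotropic Gaussian remains open.

# Appendix

## A Proofs of results in §2

The power series of the logarithm and the bound $|\operatorname{tr}N^j|\le\|N\|^2\|N\|_{\rm op}^{j-2}$, $j\ge2$, give
$$\log\det(I+N)\ge\operatorname{tr}N-\|N\|^2\qquad\text{if }\|N\|_{\rm op}\le1/2.\tag{4}$$

**Proof of Theorem 2.1.** The Bobkov–Götze inequality states that $\mathbb Ee^{Q\phi(W)}\le e^{\mathbb E\phi(W)}$ for $\phi\in L^1(\gamma)$, where $Q\phi(y)=\inf_w\{\phi(w)+\frac12\|y-w\|^2\}$.

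Let $\phi(w)$ be the supremum in the theorem, which has at most quadratic growth. The map $\Psi=\mathrm{id}+u$ is a $C^1$ diffeomorphism with positive Jacobian determinant. For all $x,w$,
$$\phi(w)+\tfrac12\|\Psi(x)-w\|^2\ge f(x)+\langle u(x),x\rangle+\tfrac12\|u(x)\|^2=f(x)+\tfrac12\|\Psi(x)\|^2-\tfrac12\|x\|^2.$$
Thus $e^{f(x)}\gamma(x)\le e^{Q\phi(\Psi(x))}\gamma(\Psi(x))$. Multiply by $\det\nabla\Psi(x)$, integrate, and change variables. ∎

**Proof of Corollary 2.2.** (i) Take $f=-\lambda\langle a,\nabla V\rangle$ and $u=-\lambda B^\top\nabla V$. With $y=w-a-Bw$, convexity and smoothness give
$$f(x)+\langle u(x),w\rangle=\lambda\langle\nabla V(x),y-w\rangle\le\lambda\big(V(y)-V(w)\big)+\tfrac{\lambda\kappa}2\|x-w\|^2.$$
Apply Theorem 2.1.

(ii) By scaling $V$, assume $\kappa=1$. Split the singular value decomposition as $B=B_1+B_2$, where $B_1$ has the singular values that are at most $1/2$. Then $|\operatorname{tr}(B_2(J-\mathbb EJ))|\le4\|B_2\|^2$.

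For $f=0$ and $u=B_1\nabla V$, the supremum in Theorem 2.1 is at most $\langle B_1\nabla V(W),W\rangle+\frac12\|B_1^\top W\|^2$. Its mean is $\operatorname{tr}(B_1\mathbb EJ)+\frac12\|B_1\|^2$. By (4), the contribution of $B_1$ is therefore at most $\frac32\|B_1\|^2$. ∎

**Proof of Proposition 2.3.** Write $\bar J=\mathbb EJ$, $\widetilde J=J-\bar J$ and $\Phi=\|\Gamma_J\|$.

*Step 1: reduction to a matrix chaos.* Bellec and Zhang (2021, Theorem 2.2) show that a Lipschitz map $u$ with Jacobian $\nabla u$ satisfies
$$\operatorname{Var}(\operatorname{div}u(W))\le\mathbb E\operatorname{tr}(\nabla u)^2+\mathbb E\|\nabla u^\top W\|^2.$$
For symmetric $B$ and $u=B\nabla V$, this gives
$$\operatorname{Var}\langle B,J\rangle\le\kappa\operatorname{tr}(B\bar JB)+\kappa\,\mathbb E\langle BW,JBW\rangle.$$
The tensor $\mathbb E[J_{ij}(W_kW_l-\delta_{kl})]=\int V\,\partial_{ijkl}\gamma$ is symmetric in all four indices. Hence
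$$\mathbb E\langle BW,JBW\rangle=\operatorname{tr}(B\bar JB)+\mathbb E\big[\langle B,J\rangle\langle B,WW^\top-I\rangle\big].$$
Let $B$ be an independent copy of $\widetilde J$, and average. Since $\mathbb E\|\widetilde J\|^2\le2\kappa d$,
$$\Phi^2\le8\kappa^2d+\kappa\,\mathbb E\langle J,G\rangle,\qquad G=\sum_{i,j}A_{ij}(W_iW_j-\delta_{ij}),\quad A_{ij}=\mathbb E[\widetilde J_{ij}\widetilde J].\tag{5}$$

*Step 2: a weighted bound on $G$.* Let $p=2\log(e\kappa d)$. For matrices $B_i$ of size at most $d^2$, the Gaussian series bound (Tropp, 2012, Theorem 1.5) gives
$$\Big(\mathbb E\big\|\textstyle\sum W_iB_i\big\|_{\rm op}^p\Big)^{1/p}\le C\sqrt p\,\max\big\{\|\textstyle\sum B_iB_i^\top\|_{\rm op},\|\sum B_i^\top B_i\|_{\rm op}\big\}^{1/2}.$$
We iterate it in the manner of Haagerup and Pisier. Let $B_{ij}=B_{ji}$ be symmetric $d\times d$ matrices, and let $W'$ be an independent copy of $W$. By Jensen's inequality we may replace $\delta_{ij}$ by $W_i'W_j'$ in the chaos below. After rotating $(W,W')$, it has the law of $2\sum B_{ij}W_iW'_j$. Apply the series bound in $W$, and then in $W'$ to the block row $(\sum_jB_{ij}W_j')_i$. This yields
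$$\Big(\mathbb E\big\|\textstyle\sum B_{ij}(W_iW_j-\delta_{ij})\big\|_{\rm op}^p\Big)^{1/p}\le Cp\Big(\|\textstyle\sum B_{ij}^2\|_{\rm op}^{1/2}+\|(B_{ij})_{i,j}\|_{\rm op}\Big).\tag{6}$$

Put $N=\sum A_{ij}^2$, so that $\operatorname{tr}N=\Phi^2$. Let $s=\kappa+\Phi/\sqrt d$ and $D=sI+N/s$. Then $\operatorname{tr}D\le2sd$.

Take $B_{ij}=D^{-1/2}A_{ij}D^{-1/2}$. First, $\sum B_{ij}^2\preceq s^{-1}D^{-1/2}ND^{-1/2}\preceq I$. Second, the block matrix $(A_{ij})=\mathbb E[J\otimes J]-\bar J\otimes\bar J$ has operator norm at most $2\kappa$, because $0\preceq J\otimes J\preceq\kappa J\otimes I$. So $(B_{ij})$ has operator norm at most $2$. By (6), $\|D^{-1/2}GD^{-1/2}\|_{\rm op}$ has $L^p$ norm at most $Cp$.

*Step 3: conclusion.* We have $\langle J,G\rangle\le\operatorname{tr}(JD)\,\|D^{-1/2}GD^{-1/2}\|_{\rm op}$. The variable $\operatorname{tr}(JD)/\operatorname{tr}D$ lies in $[0,\kappa]$ and has mean at most $2$. Its $L^{p/(p-1)}$ norm is thus at most $2\kappa^{1/p}\le2e$. Hölder's inequality and (5) give
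$$\Phi^2\le C\kappa p\,(\kappa d+\sqrt d\,\Phi),$$
which implies the claim. ∎

## B Proof of Theorem 3.1

Increasing $\alpha$ if necessary, assume $\ell\le dt$. This does not change the minimum in the theorem. The symbol $\Lambda$ denotes factors of the form $CL^C$. Since $d$ exceeds a large constant, each such factor is at most $e^L$.

*Step 1: directions with bounded overlap.* Put
$$r=10\sqrt L,\quad k=\lceil25r^6\rceil\le d,\quad r_1=\sqrt k+r,\quad\rho=\frac r{r_1+1}.$$
Until Step 4 we work in $\mathbb R^k$. Let $p_0=\mathbb P(W_1\ge r)\le e^{-50L}$ and $N=\lceil1/p_0\rceil$. Gaussian concentration gives $\mathbb P(\|W\|>r_1-1)\le e^{-40L}$.

Let $p$ be the uniform measure of a spherical cap $\{v:\langle v,e\rangle\ge\rho\}$. The norm and direction of $W$ are independent, and $\rho(\sqrt k-2)\ge r-1/r$. Therefore
$$p/2\le p\,\mathbb P(\|W\|\ge\sqrt k-2)\le\mathbb P(W_1\ge r-1/r)\le Cp_0.$$
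For $N$ independent uniform points on the sphere, with positive probability every half-space $H$ contains at most $2N\mathbb P(H)+Ck\log N$ of them (Boucheron et al., 2005, Theorem 5.1). We may thus fix unit vectors $v_1,\dots,v_N$ such that each of these caps contains at most $n_0=\lceil CkL\rceil$ of them.

*Step 2: the block potential.* Let $\chi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\chi''(s)=\min\{s_+,1\}$. Then $\chi'(s)\le s_+$, $\chi(s)\ge(s-1)_+$, and $\chi(s)>(s^2-s)/2$ for $s\ge1$. Define
$$\omega(x)=\chi(\|x\|-r_1),\qquad h_j(x)=\langle v_j,x\rangle-r-\omega(x),\qquad\psi_j=\frac{\chi(h_j)}{48n_0r_1^2}.$$
If $h_j(x)\ge0$, then $\langle v_j,x\rangle\ge\rho\|x\|$ and $0<\|x\|\le2r_1$. Moreover, $h_j(x)$ and $\|\nabla h_j(x)\|$ are then at most $2r_1$. Consequently:

* near any point, all but $n_0$ of the $\psi_j$ vanish;
* the support of $\psi_j$ lies in the ball of radius $2r_1$, and in a cone of Gaussian measure $p$;
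* $\|\nabla\psi_j\|\le1$ and $\|\nabla^2\psi_j\|_{\rm op}\le1$.

For $b\in[0,1]^N$, let $G_b=\sum_jb_j\psi_j+\omega/(24r_1)$. Then
$$48n_0r_1^2\,\nabla^2G_b=\sum_jb_j\chi''(h_j)\nabla h_j\nabla h_j^\top+\Big(2n_0r_1-\sum_jb_j\chi'(h_j)\Big)\nabla^2\omega.$$
Since $0\preceq\nabla^2\omega\preceq I$, this shows $0\preceq\nabla^2G_b\preceq I/8$.

Put $\varrho=1/(4\kappa)$ and $\bar G=G_{(\varrho,\dots,\varrho)}$, and define
$$V_b(x)=\tfrac12\big\langle x,(I-\kappa\,\mathbb E_\gamma\nabla^2\bar G)x\big\rangle-\kappa\langle\mathbb E_\gamma\nabla\bar G,x\rangle+\kappa G_b(x).$$
On the ball of radius $r_1$ we have $\nabla^2\bar G\preceq\varrho I/8$. Hence $\kappa\,\mathbb E_\gamma\nabla^2\bar G\preceq I/8$, and so $\frac78I\preceq\nabla^2V_b\preceq(1+\kappa/8)I$. By construction,
$$\big(\mathbb E_\gamma\nabla V_b,\ \mathbb E_\gamma\nabla^2V_b-I\big)=\kappa\sum_j(b_j-\varrho)\,\mathbb E_\gamma(\nabla\psi_j,\nabla^2\psi_j).\tag{7}$$

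*Step 3: the block optimum.* Let $q_b=N(m,S^2)$ be the optimum for $V_b$, and put $\delta^2=W_2^2(q_b,\gamma)=\|m\|^2+\|S-I\|^2$. The objective $(m,S)\mapsto\mathbb EV_b(m+SW)-\log\det S$ is $\frac78$-strongly convex over positive definite $S$. Its gradient at $(0,I)$ is (7). For independent Bernoulli$(\varrho)$ bits, it follows that
$$\mathbb E\delta^2\le C\kappa^2N\varrho kp^2\le C\kappa kp_0.\tag{8}$$

Next let $e^{-L}\le\epsilon\le1/2$. We claim that
$$\sum_jb_j\le2N\varrho\ \text{ and }\ \Big|\sum_j(b_j-\varrho)\Big|\ge\frac{N\varrho\epsilon}2\quad\Longrightarrow\quad\delta\ge\epsilon/\Lambda.\tag{9}$$
The mean Laplacian $\mathbb E_\gamma\Delta\psi_j$ does not depend on $j$. On the ball of radius $r_1$, the Laplacian of $\chi(h_j)$ equals $\chi''(\langle v_j,x\rangle-r)\ge0$, and it is at least $1/r$ on a subset of Gaussian measure $cp_0$. The exterior of the ball changes $\mathbb E_\gamma\Delta\psi_j$ by at most $kpe^{-40L}$. So $\mathbb E_\gamma\Delta\psi_j\ge p_0/\Lambda$, and (7) gives
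$$|\mathbb E_\gamma\Delta V_b-k|\ge\epsilon/\Lambda.\tag{10}$$

To prove (9), we may assume $\delta\le c/r_1^2$. Then $|dq_b/d\gamma-1|\le Cr_1^2\delta$ on the ball of radius $2r_1$. Also, both measures give mass at most $e^{-40L}$ to $\{\|x\|>r_1\}$. By (1), $\mathbb E_{q_b}\Delta V_b=\operatorname{tr}S^{-2}$. Comparing the two expectations term by term,
$$|\mathbb E_\gamma\Delta V_b-k|\le|\operatorname{tr}S^{-2}-k|+C\kappa N\varrho\,kr_1^2p\,\delta+2\kappa ke^{-40L}\le\Lambda\delta+e^{-38L}.$$
Together with (10), this proves (9).

*Step 4: two priors.* Take $d_0=\lfloor d/k\rfloor$ blocks, each with its own table $b\in\{0,1\}^N$. Let $V$ be the sum of the block potentials, with $x_i^2/2$ on each leftover coordinate. Put $F(x)=V(x/\sigma)$, where $\sigma^2=7\kappa/8$. Then $F\in\mathcal C_\kappa$. By (1), $q^\star$ is the rescaled product of the block optima.

Under $P_0$, all bits are independent Bernoulli$(\varrho)$. Under $P_1$, each block draws an independent uniform sign, and its bits are then independent Bernoulli$(\varrho(1\pm\epsilon))$. With $n=n_0t$ and $v=\varrho/(1-\varrho)$, choose
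$$\epsilon^2=\min\Big\{\frac14,\ \frac{c_0}{nv}\Big(\sqrt{\frac\ell{d_0}}+\frac\ell{d_0}\Big)\Big\},$$
where $c_0$ is a small constant. Note that $nv\ge1$ and $\epsilon\ge e^{-L}$.

By (8), $W_2^2(q,q^\star)\le e^{-40L}$ with $P_0$-probability at least $0.99$. By Hoeffding's inequality, the hypotheses of (9) hold in every block outside an event of $P_1$-probability at most $2d\exp(-N\varrho^2\epsilon^2/2)\le\alpha$. When they hold,
$$W_2^2(q,q^\star)\ge\Theta^2:=\frac{\kappa d_0\epsilon^2}\Lambda\ge L^{-C}\min\Big\{\kappa d,\frac{\kappa^2(\sqrt{d\ell}+\ell)}t\Big\}.$$

*Step 5: information.* A query reads at most $n_0$ bits per block, at positions determined by the query point. Given the signs, newly read bits are independent, and identically distributed within a block. The algorithm can therefore be simulated from $n$ such bits per block.

For one block, put $y_i=(b_i-\varrho)/(1-\varrho)$. Under $P_0$ these are centered, with $|y_i|\le1$ and variance $v$. Put $\iota=nv\epsilon^2\ge\epsilon^2$. The likelihood ratio is
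$$\tfrac12\prod_i(1+\epsilon y_i)+\tfrac12\prod_i(1-\epsilon y_i)=\cosh(X)\prod_i\sqrt{1-\epsilon^2y_i^2},\qquad X=\sum_i\operatorname{artanh}(\epsilon y_i).$$
So this block contributes at most $\frac\iota2(1+\epsilon^2)-\mathbb E_0\log\cosh X\le\iota$ to $\mathrm{KL}(P_0\|P_1)$.

Suppose $\iota\le1$. Since artanh expands distances, $\mathbb E_0X^2\ge\iota$. Also $|\mathbb E_0X|\le\iota\epsilon$, and the fourth central moment of $X$ is at most $C(\iota^2+\iota\epsilon^2)$. Using $\log\cosh x\ge x^2/2-x^4/12$, the contribution is then at most $C\iota^2$.

For small $c_0$, the total divergence between the simulated experiments is thus at most $Cd_0\min\{\iota,\iota^2\}\le\ell/40$.

*Step 6: conclusion.* Let $\mathcal E=\{R<\Theta^2/9,\ W_2(\widehat q,q)<\Theta/2\}$. If $W_2(q,q^\star)\ge\Theta$, then $\mathcal E$ forces a coverage failure. Hence $P_1(\mathcal E)\le2\alpha$, and data processing gives
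$$P_0(\mathcal E)\le\frac{\ell/40+\log2}{\log(1/(2\alpha))}\le0.35.$$
Conversely, $\mathcal E$ holds whenever $R<\Theta^2/9$, coverage holds, and $W_2^2(q,q^\star)\le e^{-40L}$. So with $P_0$-probability at least $1-0.35-0.05-0.01>1/2$, both $R\ge\Theta^2/9$ and $W_2^2(q,q^\star)\le e^{-40L}$ hold. Some fixed collection of tables therefore has the stated properties. ∎

## C Proofs of results in §4

Let $\mathcal V(m,S)=\mathbb EF(m+SW)$ for $S\in\mathbb R^{d\times d}$. This function is $\mu$-strongly convex. Its gradient $(\mathbb E\nabla F,\mathbb E[\nabla^2F]S)$ is $1$-Lipschitz. By (1), the gradient equals $(0,S_\star^{-\top})$ at $(m^\star,S_\star)$ whenever $S_\star S_\star^\top=\Sigma^\star$.

### C.1 Proof of Theorem 4.1

Put $\theta=\mathbb EY_1$, $\xi_i=Y_i-\theta$, $\Gamma=\operatorname{Cov}(Y_1)$ and $\bar J=\mathbb EJ_1$. Note that $\nu I\preceq\nabla^2V\preceq\nu\kappa I$, with $\nu\le1$.

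Fix $t$, and let $\ell'=\ell+CL\le CL\ell$. We show that coverage fails at time $t$ with probability at most $C(d^2+Lt)e^{-\ell'}\le\alpha/(t(t+1))$. Summing over $t$ then gives (2).

Since $R_t=\infty$ unless $C_0e_t<1$, we may assume $t\ge C\kappa L\ell'$ for a large $C$. If $\bar J\not\preceq2I$, apply the scalar Chernoff bound along its top eigenvector. The second condition of (3) then has probability at most $e^{-t/(16\kappa)}\le e^{-\ell'}$. So we may also assume $\bar J\preceq2I$.

*Step 1: the noise.* By the Poincaré inequality, the first component of $Y_1$ has covariance at most $\nu^{-1}\mathbb EJ_1^2\preceq2\kappa I$. With Proposition 2.3 and the identity $\|\Gamma\|^2=\mathbb E\langle\xi_1,\xi_2\rangle^2$, this gives
$$\operatorname{tr}\Gamma\le4\kappa d,\qquad\|\Gamma\|\le C\kappa L\sqrt d.\tag{11}$$

Let $X=\langle w,\xi_1\rangle$ with $\|w\|\le1$, and let $\tau\ge\max\{\kappa,\mathbb EX^2\}$. Gaussian concentration, Corollary 2.2(ii) and Cauchy–Schwarz give $\mathbb Ee^{sX}\le e^{8\kappa^2s^2}$. Hence, for $x_0=C\kappa\sqrt L$,
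$$\mathbb E\big[X^2e^{X^2/x_0^2};\,|X|>x_0\big]\le1.$$
Split expectations at $|X|=x_0$, and use $e^y\le1+y+y^2e^{|y|}$ and $e^y\le1+ye^y$. We obtain
$$\mathbb Ee^{sX}\le e^{4\tau s^2}\ \text{ for }|s|\le1/x_0,\qquad \mathbb Ee^{X^2/x_0^2}\le e^{4\tau/x_0^2}.\tag{12}$$
Our assumption on $t$ gives $x_0^2\ell'\le t\tau$. Thus, with probability at least $1-e^{-\ell'}$,
$$\sum_{i\le t}\langle w,\xi_i\rangle^2\le5t\tau.\tag{13}$$

*Step 2: a lower tail.* Let $\Pi$ be an orthogonal projection with $\Pi\Gamma\Pi\preceq\tau I$, where $\tau\ge\kappa$, and let $Q>0$. Put $\Xi_s=\sum_{i\le s}\Pi\xi_i$ and
$$K_s=\|\Xi_s\|^2-\sum_{i\le s}\|\Pi\xi_i\|^2=2\sum_{i\le s}\langle\Xi_{i-1},\xi_i\rangle.$$
We claim that
$$\mathbb P\Big(K_t<-20\sqrt{Qt\tau\ell'},\ \sum_{i\le t}\|\Pi\xi_i\|^2\le Q\Big)\le te^{-\ell'}.\tag{14}$$
On this event, let $s<t$ be the last time with $K_s\ge0$. Then $\|\Xi_i\|\le\sqrt Q$ for $s<i\le t$, and hence $\|\Xi_s\|\le2\sqrt Q$. Therefore
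$$K_t\ge2\sum_{i=s+1}^t\langle\Xi_{i-1},\xi_i\rangle\mathbf 1\{\|\Xi_{i-1}\|\le2\sqrt Q\}.$$
For fixed $s$, divide this martingale by $4\sqrt Q$ and apply the first bound of (12) conditionally, with parameter $-\sqrt{\ell'/(t\tau)}$. Markov's inequality and a union bound over $s$ prove (14).

*Step 3: the signal.* Let $(a^\star,B^\star)$ minimize
$$\varphi(a,B)=\mathbb EV(W-a-BW)-\log\det(I-B)$$
over $a\in\mathbb R^d$ and symmetric $B\prec I$. Put $z^\star=\nu\|a^\star\|^2+\|B^\star\|^2$, so that $W_2^2(q,q^\star)\le\kappa z^\star$. We may assume $z^\star>0$.

Shrink $(a^\star,B^\star)$ to $(a,B)$ so that $\zeta=(\sqrt\nu a,B)$ has squared norm $z=z^\star\wedge1$. On $[0,1]$, the function $s\mapsto\varphi(sa,sB)$ is nonincreasing, with second derivative at least $z/4$. As $-\log\det(I-B)\ge\operatorname{tr}B$,
$$\mathbb E[V(W-a-BW)-V(W)]+\operatorname{tr}B\le-z/8.$$
Apply Corollary 2.2(i) with $\lambda=1/(32\kappa)$. By (4) and $\|BJ_i\|^2\le\kappa\operatorname{tr}(B^2J_i)$,
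$$\mathbb E\exp\Big(-\lambda\big[\langle\zeta,Y_i\rangle+\tfrac1{32}\operatorname{tr}(B^2J_i)-\tfrac z8\big]\Big)\le1.$$
So, outside an event of probability $e^{-\ell'}$, the second condition of (3) implies
$$\Big\langle\zeta,\sum_{i\le t}Y_i\Big\rangle\ge\frac{tz}{16}-32\kappa\ell'.\tag{15}$$

*Step 4: coverage.* Let $\Pi_\star$ project onto $\operatorname{span}\{\theta,\zeta\}$, and diagonalize the compression of $\Gamma$ to the orthogonal complement. Let $\Pi_0$ correspond to the eigenvalues at most $\kappa$. For $j\ge1$, let $\Pi_j$ correspond to those in $(2^{j-1}\kappa,2^j\kappa]$. By (11), at most $CL$ of these projections are nonzero.

The statistic $U_t$ is the sum of its versions on these subspaces, and $\Pi_jY_i=\Pi_j\xi_i$. Apply (13) to each eigenvector, and to an orthonormal basis of the range of $\Pi_\star$. Then apply (14) to each $\Pi_j$ with $\tau=2^j\kappa$. For $j\ge1$ take $Q=5t\tau\operatorname{rank}\Pi_j$. For $j=0$ take $Q=100\kappa dt$, as (3) permits. By Cauchy–Schwarz over $j$, the $\Pi_j$ together contribute at least
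$$-Ct\sqrt{\ell'}\big(\kappa\sqrt d+\sqrt L\,\|\Gamma\|\big).$$
The sample mean minimizes the sum of squared distances, so the contribution of $\Pi_\star$ is at least
$$\Big(1-\frac1t\Big)\Big\|\Pi_\star\sum_iY_i\Big\|^2-\sum_i\|\Pi_\star\xi_i\|^2\ge\frac1{2z}\Big\langle\zeta,\sum_iY_i\Big\rangle^2-10t(\kappa+\|\Gamma\|).$$
Combine these bounds with (11) and (15). Either $z\le1024\kappa\ell'/t\le Ce_t$, or $U_t/t^2\ge z/2048-Ce_t$. In both cases $z\le\widehat z_t$, provided $C_0$ is large. Since $\widehat z_t<1$ under (3), we get $z=z^\star$ and $W_2^2(q,q^\star)\le R_t$.

*Step 5: width.* The Lipschitz property of $\nabla\mathcal V$, together with $\sigma\ge1$ and $\Sigma^\star\succeq I$, gives $\|\theta\|\le2\sqrt\kappa\,W_2(q,q^\star)$. Under the stated hypothesis, $\|\theta\|\le1/4$. Thus $\bar J\preceq\frac54I$, and (11) holds.

By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), the second condition of (3) fails with probability at most $de^{-ct/\kappa}\le0.01$. By Markov's inequality, the third fails with probability at most $0.05$. Finally,
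$$\mathbb EU_t=t(t-1)\|\theta\|^2,\qquad\operatorname{Var}U_t\le2t^2\|\Gamma\|^2+4t^3\langle\theta,\Gamma\theta\rangle.$$
Hence $\mathbb E|U_t|/t^2\le2\|\theta\|^2+3\|\Gamma\|/t$. With probability at least $0.99$, therefore, $\widehat z_t\le C(\|\theta\|^2+e_t)<1$. ∎

### C.2 Proof of Proposition 4.2

Drop time indices, and write $J=\nabla^2F(X_t)$ and $S=\Sigma_{t-1}^{1/2}$. The bound $\Sigma_t\succeq I/2$ holds by induction. Indeed, for unit $y$,
$$\|S(I-\eta J)y+\eta S^{-1}y\|^2\ge\tfrac12(1-\eta)^2+2\eta(1-\eta)\ge\tfrac12.$$

Let $T\succ0$ be the matrix of the optimal transport map from $q_{t-1}$ to $q^\star$. Put $S_\star=TS$, $a=m_{t-1}-m^\star$ and $P=S-S_\star$. Then $Z:=Z_{t-1}=\|a\|^2+\|P\|^2$ and $\|P\|_{\rm op}^2\le Z\wedge4\kappa$.

Clipping projects the factor $S-\eta HS$ onto the operator-norm ball of radius $\sqrt\kappa$, which contains $S_\star$. Hence
$$Z_t\le Z-2\eta D+b_t,\qquad D=\langle g,a\rangle+\operatorname{tr}(SP^\top J)-\operatorname{tr}(I-T).\tag{16}$$
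Set $N_t=\mu Z/4-D$. It remains to bound $\mathbb E_{t-1}e^{-\lambda D}$.

Let $G=-\lambda SP^\top$, so that $\|G\|_{\rm op}\le1/10$. Put $\widetilde P=(I+2G)P$ and $\widetilde G=-\lambda S\widetilde P^\top=G+2GG^\top$. Since $\widetilde G\widetilde G^\top\preceq2GG^\top$, applying (4) to $J^{1/2}\widetilde GJ^{1/2}$ gives
$$\log\det(I+\widetilde GJ)\ge\operatorname{tr}(\widetilde GJ)-\operatorname{tr}(\widetilde G\widetilde G^\top J)\ge\operatorname{tr}(GJ).$$
Now apply Corollary 2.2(i) to $x\mapsto F(m_{t-1}+Sx)$, with vector $S^{-1}a$ and matrix $S^{-1}\widetilde P$. Its hypothesis holds because $\lambda\kappa\|S^{-1}\widetilde P\|_{\rm op}<1/5$. With $E=2\lambda SP^\top P$, we obtain
$$\log\mathbb E_{t-1}e^{-\lambda D}\le\lambda\big[\mathcal V(m^\star,S_\star+E)-\mathcal V(m_{t-1},S)+\operatorname{tr}(I-T)\big].$$
We have $S_\star^{-1}S=I+S_\star^{-1}P$ and $\|S_\star^{-1}\|_{\rm op}\le1$. Smoothness therefore gives
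$$\mathcal V(m^\star,S_\star+E)-\mathcal V(m^\star,S_\star)\le2\lambda(1+\|P\|_{\rm op})\|P\|^2+2\lambda^2\kappa\|P\|_{\rm op}^2\|P\|^2\le0.22\,\mu Z.$$
Strong convexity gives
$$\mathcal V(m^\star,S_\star)-\mathcal V(m_{t-1},S)+\operatorname{tr}(I-T)\le-\operatorname{tr}(T+T^{-1}-2I)-\tfrac\mu2Z\le-\tfrac\mu2Z.$$
Thus $\log\mathbb E_{t-1}e^{-\lambda D}\le-\lambda\mu Z/4$. ∎

### C.3 Proof of Theorem 4.3

*Coverage.* By Proposition 4.2, for each $j\ge0$ the process
$$\exp\Big(\sum_{s\le t}\frac{2\eta_sN_s}{2^jM_1A_s}\,\mathbf 1\{Z_{s-1}\le R_{s-1},\ M_s\le2^jM_1\}\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\alpha$ it stays below $(j+1)(j+2)/\alpha$ for all $j$ and $t$.

On this event, suppose $t$ is the first time with $Z_t>R_t$. For $j=j_t$, all the indicators equal one. Dividing the recursion of Proposition 4.2 by $A_s$ and summing over $s\le t$ gives $Z_t\le R_t$, a contradiction.

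*The second-order terms.* Use the notation of §C.2, and let bars denote conditional means. We have
$$\bar D=\big\langle\nabla\mathcal V(m_{t-1},S)-\nabla\mathcal V(m^\star,S_\star),(a,P)\big\rangle+\operatorname{tr}(T+T^{-1}-2I).$$
Both terms are nonnegative. Strong convexity and cocoercivity yield
$$\mu Z\le\bar D,\qquad\|\bar g\|^2+\|\bar JS-S_\star^{-\top}\|^2\le\bar D,\qquad\operatorname{tr}T^{-1}\le\bar D+2d.$$
It follows that
$$\operatorname{tr}(\bar JS^2)=\langle\bar JS-S_\star^{-\top},S\rangle+\operatorname{tr}T^{-1}\le\sqrt{\kappa d\bar D}+\bar D+2d.$$
The Poincaré inequality gives $\mathbb E_{t-1}\|g\|^2\le\|\bar g\|^2+\operatorname{tr}(\bar JS^2)$. Expanding the square gives $\|HS\|^2\le\operatorname{tr}(JS^2)+2d$. As $\eta\le1/6$,
$$\mathbb E_{t-1}b_t\le\eta^2\big(3\bar D+2\sqrt{\kappa d\bar D}+6d\big)\le\eta\bar D+w_t,\qquad w_t=6\eta_t^2d+2\eta_t^3\kappa d.$$
Inserting this and $\mu Z\le\bar D$ into (16),
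$$\mathbb EZ_t\le(1-\mu\eta_t/2)\,\mathbb EZ_{t-1}-\tfrac12\mathbb Eb_t+\tfrac32w_t.$$
Let $Q_t=R_0+\sum_{s\le t}b_s/A_s$. Summing gives $\mathbb EQ_t\le3R_0+3\sum_{s\le t}w_s/A_s$. With $n_t=t+36\kappa$, we have $A_t=\prod_{s\le t}(1-3/n_s)\asymp(\kappa/n_t)^3$. Hence
$$A_t\,\mathbb EQ_t\le C\Big(\frac{\kappa^3R_0}{t^3}+\frac{\kappa^2d}t+\frac{\kappa^4d}{t^2}\Big).\tag{17}$$

*The boundary term.* Since $R_0\ge\kappa$, we have $M_s/M_1\le C(1+s)^2$. The logarithm in $R_t$ is therefore at most $C\ell_t$. The ratio $R_s/A_s$ is nondecreasing, so for $s\le t$,
$$A_tM_s\le20\kappa\eta_s\frac{A_t}{A_s}\Big(1+\sqrt{A_{s-1}R_t/A_t}\Big)\le C\kappa\eta_t\big(1+\sqrt{R_t}\big).$$
With $y=\kappa^2\ell_t/t$, this gives $R_t\le A_tQ_t+Cy(1+\sqrt{R_t})$. Hence $R_t\le2A_tQ_t+C(y+y^2)$, and (17) completes the proof. ∎
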